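# A Schur–Horn theorem for centered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gram matrix of centered data carries two basic descriptions of a dataset. Its eigenvalues are the principal variances, up to a common factor, and its diagonal entries are the squared distances to the centroid. Without centering, the Schur–Horn theorem says exactly which diagonals go with which eigenvalues. With centering, its inequalities are no longer sufficient.

This paper finds their replacement. Centered complex data with eigenvalues $\lambda_1\ge\dots\ge\lambda_{n-1}\ge 0$ and squared distances $d_1,\dots,d_n$ exist if and only if $\sum_i t_id_i\le\sum_j\lambda_j\theta_j(t)$ for all real $t_1,\dots,t_n$, where $\theta_1(t)\ge\dots\ge\theta_{n-1}(t)$ are the critical points of $\prod_i(x-t_i)$. The proof is constructive. For real data, exact existence is NP-hard. Yet the same criterion is sufficient if each eigenvalue may move by half a spectral gap, and it is exact when the distances come in pairs. The complex theorem extends to weighted means, group means and polynomial trends. It holds under any two real linear constraints, and can fail under three. It also determines the diagonals of all normal matrices whose eigenvalues, with one exception, lie on a line.

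## 1 Introduction

Principal component analysis, its kernel version and classical multidimensional scaling all begin by moving the origin to the centroid. They then work with the Gram matrix $K_c$ of the centered samples. The eigenvalues of $K_c$ distribute the total variance among the principal axes, while its diagonal distributes the same total among the samples. For whitened data, this diagonal gives the Mahalanobis distances and the leverages used to detect outliers.

Honeine [1] studied the effect of centering on the Gram matrix. He showed that the centered and non-centered eigenvalues interlace, and that the relevant eigenvectors of $K_c$ sum to zero. He also applied Schur's inequalities to both Gram matrices [1, Lemma 6]. For the non-centered matrix these inequalities have a converse, due to Horn [2]. For the centered matrix they do not, since they ignore the zero sums. This raises the following question.

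> *Which distances to the centroid are compatible with given principal variances?*

We answer it completely for complex data (Theorem 6). The admissible diagonals form a convex set, which is not a polytope unless it is a point. For real data the same inequalities describe the convex hull of the admissible set, and we prove an approximate converse (Theorem 9) and an exact converse for paired distances (Theorem 11). We then turn to other ways of centering (Theorem 13) and to normal matrices (Corollary 14).

### Related work

The comparisons of centered and non-centered data in [1], [3], [4] start from a given dataset and do not address existence. In frame theory, the Schur–Horn theorem characterizes the possible norms for a given frame operator [5]. Frames with zero sum, called balanced, are studied in [6], with constructions centered on tight frames of equal norms. Over the reals these are spherical 2-designs, whose existence was settled in [7]. For an arbitrary spectrum, a theorem of Damm and Faßbender [8] yields real centered data with all but two distances equal. We know of no characterization for arbitrary spectra and distances.

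The diagonals of a normal matrix were determined by Horn for collinear eigenvalues [2] and by Williams in order three [9]. See [10, Section 5] for a survey. Corollary 14 treats one eigenvalue off the line, in every order.

Three ingredients are borrowed. Critical points of a polynomial appear as eigenvalues of a compression in [11], [12]. Deriving convexity of a quadratic image from control of eigenvalue multiplicities is a known strategy [13], [14]. Lemma 5 is a finite form of the gap property of the Benjamin–Ono Lax operator [15]. The necessity of our inequalities is routine, and the contribution lies in the converses.

### Notation

The all-ones vector is $\mathbf 1$, the imaginary unit is $\imath$, and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The diagonal of $K$ is the vector $\operatorname{diag}K$, and $\operatorname{Diag}(t)$ is the diagonal matrix built from $t$. The $j$-th largest eigenvalue of a Hermitian matrix $M$ is $\lambda_j(M)$. Real spectra are listed in non-increasing order.

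The convex hull of the permutations of a vector $a$ is $\Pi(a)$. Thus $z\in\Pi(a)$ when both vectors have the same sum and, for each $k$, the $k$ largest entries of $z$ have a sum at most that of the $k$ largest entries of $a$.

## 2 The diagonal problem

This section states the problem without and with centering. Two case studies then show what changes.

### 2.1 Non-centered data

Let $X=[x_1\ \cdots\ x_n]$. The Gram matrix $X^*X$ has diagonal entries $\|x_i\|^2$, and the classical answer is the same over both fields.

**Theorem 1 (Schur–Horn [2]).** *The diagonals of the Hermitian matrices over $\mathbb F$ with spectrum $a$ form the set $\Pi(a)$.*

### 2.2 Centered data

Let $\mu$ be the mean, $X_c=X-\mu\mathbf 1^\top$ and $K_c=X_c^*X_c$. The matrices so obtained are exactly the positive semidefinite matrices that annihilate $\mathbf 1$. We identify them with operators on $L=\mathbf 1^\perp$.

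For $\lambda=(\lambda_1,\dots,\lambda_{n-1})$, let $\mathcal O_{\mathbb F}(\lambda)$ be the set of Hermitian $n\times n$ matrices $K$ over $\mathbb F$ with $K\mathbf 1=0$ and spectrum $\lambda$ on $L$. We seek to describe
$$\mathcal D_{\mathbb F}(\lambda)=\{\operatorname{diag}K:\ K\in\mathcal O_{\mathbb F}(\lambda)\}.$$
This set is compact and invariant under permutations. Data correspond to $\lambda_{n-1}\ge0$, but the proofs allow any real $\lambda$. For $n=1$, the list $\lambda$ is empty and $K=0$.

### 2.3 Two case studies

*Case study 1: one-dimensional data.* Let $\lambda=(\lambda_1,0,\dots,0)$, $d_i\ge0$ and $\sum_id_i=\lambda_1$. We need scalars of moduli $\sqrt{d_i}$ with zero sum. Over $\mathbb C$, these lengths must close up into a polygon. Over $\mathbb R$, we need $\sum_i\pm\sqrt{d_i}=0$ for some choice of signs. For integer lengths this is the partition problem [16]. Hence deciding whether $d\in\mathcal D_{\mathbb R}(\lambda)$ is NP-hard.

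*Case study 2: three samples.* The real unit vectors of $L$ have entries $\sqrt{2/3}\cos(\alpha+2\pi i/3)$. Taking the angles $\alpha$ and $\alpha+\pi/2$ for the two eigenvectors gives
$$d_i=\tfrac13(\lambda_1+\lambda_2)+\tfrac13(\lambda_1-\lambda_2)\cos(2\alpha+4\pi i/3).$$
With $\bar d$ the mean of $d$, the set $\mathcal D_{\mathbb R}(\lambda_1,\lambda_2)$ is therefore the circle
$$\sum_id_i=\lambda_1+\lambda_2,\qquad\sum_i(d_i-\bar d)^2=\tfrac16(\lambda_1-\lambda_2)^2.\tag{1}$$

## 3 Main results

We first derive the necessary inequalities. Their converse is then studied for complex data and for real data.

### Background on compressions

For $t\in\mathbb R^n$, let $\theta_1(t)\ge\dots\ge\theta_{n-1}(t)$ be the roots of the derivative of $p_t(x)=\prod_i(x-t_i)$. Define
$$\mathcal S(\lambda)=\Big\{d\in\mathbb R^n:\ \sum_{i=1}^nt_id_i\le\sum_{j=1}^{n-1}\lambda_j\theta_j(t)\ \text{ for all }t\in\mathbb R^n\Big\}.\tag{2}$$
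The choices $t=\pm\mathbf 1$ give $\sum_i d_i=\sum_j\lambda_j$.

Let $C_t$ be the compression of $\operatorname{Diag}(t)$ to $L$, that is, $\operatorname{Diag}(t)$ followed by the orthogonal projection onto $L$. Then $t\cdot\operatorname{diag}K=\operatorname{tr}(C_tK)$ for $K\in\mathcal O_{\mathbb F}(\lambda)$. We use the following classical result.

**Theorem 2 (Trace inequality [17], [18]).** *Hermitian matrices $A,B$ over $\mathbb F$ satisfy $\operatorname{tr}(AB)\le\sum_j\lambda_j(A)\lambda_j(B)$. Equality holds if and only if some orthonormal basis $(u_j)$ over $\mathbb F$ satisfies $Au_j=\lambda_j(A)u_j$ and $Bu_j=\lambda_j(B)u_j$ for all $j$.*

A *block* of a non-increasing vector $t$ is a maximal interval of indices $G=\{a,\dots,b\}$ on which $t$ is constant. We write $\lambda_G=(\lambda_a,\dots,\lambda_{b-1})$.

**Lemma 3.** *The eigenvalues of $C_t$ are the $\theta_j(t)$. Suppose $t$ is non-increasing, and let $G=\{a,\dots,b\}$ be a block. If $a<b$, the eigenspace for $\theta_a=\dots=\theta_{b-1}=t_a$ consists of the zero-sum vectors supported on $G$. If $b<n$, then $\theta_b$ is simple and has a real eigenvector that is constant on each block.*

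*Proof.* We may sort $t$. The zero-sum vectors supported on $G$ give $|G|-1$ independent eigenvectors for $t_a$, and $t_a$ is a root of $p_t'$ of that multiplicity. If $b<n$, the function $p_t'/p_t=\sum_i(x-t_i)^{-1}$ has a zero $\theta$ in $(t_{b+1},t_b)$. The vector with entries $u_i=(t_i-\theta)^{-1}$ lies in $L$ and satisfies $\operatorname{Diag}(t)u=\theta u+\mathbf 1$. Hence $C_tu=\theta u$. This accounts for all $n-1$ eigenvalues and all roots of $p_t'$. ∎

**Lemma 4.** *Over either field, the convex hull of $\mathcal D_{\mathbb F}(\lambda)$ is $\mathcal S(\lambda)$. For non-increasing $t$, the maximizers of $t\cdot\operatorname{diag}K$ in $\mathcal O_{\mathbb F}(\lambda)$ are exactly the matrices*
$$K=K_0+\bigoplus_GK_G,\qquad K_G\in\mathcal O_{\mathbb F}(\lambda_G),\tag{3}$$
*where $K_0$ is a fixed real matrix whose diagonal is constant on each block.*

*Proof.* By Theorem 2 and Lemma 3, the maximum is $\sum_j\lambda_j\theta_j(t)$. This identifies the support function, and hence the convex hull. The equality case gives (3). There $K_0=\sum_b\lambda_bu_bu_b^\top$, where $b<n$ runs over the right ends of the blocks and $u_b$ is the unit eigenvector for $\theta_b$. ∎

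For example, let $t$ be the indicator of a set $I$ of $k$ indices, with $0<k<n$. The critical points are $1$ with multiplicity $k-1$, then $1-k/n$, and then zeros. Every $d\in\mathcal S(\lambda)$ therefore satisfies
$$\sum_{i\in I}d_i\le\sum_{j=1}^k\lambda_j-\frac kn\lambda_k.\tag{4}$$
Real data attain this bound, so it is the best form of the centered inequality in [1, Lemma 6]. Section 5 shows that the inequalities (4) are still not sufficient.

### 3.1 Complex data

A maximizer in Lemma 4 need not be unique when $C_t$ has a multiple eigenvalue. Over $\mathbb C$, one fixed perturbation separates the eigenvalues of every $C_t$.

**Lemma 5.** *Let $T$ be an $m\times m$ Hermitian Toeplitz matrix, and let $M=T+\operatorname{Diag}(1,\dots,m)$. Then $\lambda_j(M)\ge\lambda_{j+1}(M)+1$ for $1\le j<m$.*

*Proof.* Obtain $M_0$ by deleting the last row and column of $M$, and $M_1$ by deleting the first. Since $T$ is Toeplitz, $M_1=M_0+I$. Cauchy interlacing gives
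$$\lambda_j(M)\ge\lambda_j(M_1)=\lambda_j(M_0)+1\ge\lambda_{j+1}(M)+1.\qquad∎$$

The Fourier vectors $f_j=n^{-1/2}(e^{2\pi\imath jl/n})_{l=1}^n$, for $1\le j\le n-1$, form an orthonormal basis of $L$. In this basis $C_t$ is Toeplitz, because $f_j^*\operatorname{Diag}(t)f_k$ depends only on $k-j$. Put
$$N=\sum_{j=1}^{n-1}j\,f_jf_j^*.$$
By Lemma 5, the eigenvalues $\eta_1(t)>\dots>\eta_{n-1}(t)$ of $C_t+N$ are at least one apart. With $u_j(t)\in L$ the corresponding unit eigenvectors, define
$$K(t)=\sum_j\lambda_j\,u_j(t)u_j(t)^*\in\mathcal O_{\mathbb C}(\lambda).$$

**Theorem 6 (Centered Schur–Horn theorem).** *For every $\lambda$,*
$$\mathcal D_{\mathbb C}(\lambda)=\mathcal S(\lambda).$$
*Moreover, let $d\in\mathcal S(\lambda)$, let $\gamma>0$ be at least every gap $\lambda_j-\lambda_{j+1}$, and put $R=\sum_j(n-2j)\lambda_j$. The iteration*
$$t^{(0)}=0,\qquad t^{(k+1)}=t^{(k)}-\gamma^{-1}\big(\operatorname{diag}K(t^{(k)})-d\big)$$
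*satisfies, for every $q\ge1$,*
$$\min_{0\le k<q}\big\|\operatorname{diag}K(t^{(k)})-d\big\|^2\le\frac{2\gamma R}{q}.\tag{5}$$

*Proof.* Lemma 4 gives $\mathcal D_{\mathbb C}(\lambda)\subseteq\mathcal S(\lambda)$. Since $\mathcal D_{\mathbb C}(\lambda)$ is compact, the reverse inclusion follows from (5). To prove (5), consider
$$\Phi(t)=\sum_j\lambda_j\eta_j(t)-t\cdot d.$$

We first bound $\Phi$ from below. Given $t$, choose $K\in\mathcal O_{\mathbb C}(\lambda)$ with $\operatorname{tr}(C_tK)=\sum_j\lambda_j\theta_j(t)$. This value is at least $t\cdot d$, by (2). Applying Theorem 2 to $C_t+N$ and then to $-N$, we get
$$\Phi(t)\ge\operatorname{tr}\big((C_t+N)K\big)-t\cdot d\ge\operatorname{tr}(NK)\ge\sum_jj\lambda_j.$$
As $\Phi(0)=\sum_j(n-j)\lambda_j$, it follows that $\Phi(0)-\inf\Phi\le R$.

The eigenvalues $\eta_j$ are simple, so $\Phi$ is smooth. The first- and second-order perturbation formulas give $\nabla\Phi(t)=\operatorname{diag}K(t)-d$ and
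$$s^\top\nabla^2\Phi(t)\,s=2\sum_{j<k}\frac{\lambda_j-\lambda_k}{\eta_j-\eta_k}\,\big|u_j^*\operatorname{Diag}(s)u_k\big|^2\le\gamma\|s\|^2.$$
The last step uses $\lambda_j-\lambda_k\le\gamma(k-j)$ and $\eta_j-\eta_k\ge k-j$.

Each step of the iteration therefore lowers $\Phi$ by at least $\|\nabla\Phi(t^{(k)})\|^2/(2\gamma)$. The total decrease is at most $R$, which proves (5). ∎

Every iterate is exactly centered and has exactly the prescribed spectrum. Only its diagonal is approximate. Combined with interlacing, the theorem also describes how the non-centered eigenvalues fit in.

**Corollary 7.** *There are $n$ complex samples with non-centered Gram spectrum $\kappa$, centered spectrum $\lambda$ and squared distances $d$ to the centroid if and only if*
$$\kappa_1\ge\lambda_1\ge\kappa_2\ge\dots\ge\lambda_{n-1}\ge\kappa_n\ge0\qquad\text{and}\qquad d\in\mathcal S(\lambda).$$

*Proof.* Necessity follows from Cauchy interlacing, as in [1, Theorem 3], and from Lemma 4. Conversely, Theorem 6 provides an $n\times n$ centered data matrix $X_c$ realizing $\lambda$ and $d$. For $X=X_c+\mu\mathbf 1^\top$ we have $XX^*=X_cX_c^*+n\mu\mu^*$. Every list that interlaces the spectrum of a Hermitian matrix from above is the spectrum of a positive semidefinite update of rank at most one [19, Section 4.3]. Applied to the spectrum $(\lambda,0)$, this supplies $\mu$. ∎

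### 3.2 Real data

#### 3.2.1 An obstruction and an approximate converse

The circle (1) reappears for every non-constant spectrum.

**Theorem 8.** *If $\lambda_j>\lambda_{j+1}$ for some $j\le n-2$, then $\mathcal S(\lambda)$ has a face that is a disk, of which only the boundary circle lies in $\mathcal D_{\mathbb R}(\lambda)$. In particular, $\mathcal S(\lambda)$ is not a polytope and $\mathcal D_{\mathbb R}(\lambda)$ is not convex.*

*Proof.* Take a non-increasing $t$ whose blocks are singletons, except for $\{j,j+1,j+2\}$. By (3) and (1), the maximizers of $t\cdot d$ in $\mathcal D_{\mathbb R}(\lambda)$ form a circle of positive radius. The face of $\mathcal S(\lambda)$ exposed by $t$ is their convex hull. ∎

Nevertheless, real data can match any admissible distances if the eigenvalues are allowed to move slightly. Set $\lambda_0=\lambda_1$ and $\lambda_n=\lambda_{n-1}$.

**Theorem 9.** *For every $d\in\mathcal S(\lambda)$ there are $K',K''\in\mathcal O_{\mathbb R}(\lambda)$ such that $K=\frac12(K'+K'')$ has diagonal $d$, and its eigenvalues $\nu_j$ on $L$ satisfy*
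$$\tfrac12(\lambda_j+\lambda_{j+1})\le\nu_j\le\tfrac12(\lambda_{j-1}+\lambda_j).\tag{6}$$

*Proof.* By compactness, we may assume that $d$ lies in the relative interior of $\mathcal S(\lambda)$.

Let $A$ be the adjacency matrix of the path $1,2,\dots,n$, and let $W$ be its compression to $L$. An eigenvector $u$ of $C_t+W$ with eigenvalue $\eta$ satisfies $(\operatorname{Diag}(t)+A-\eta I)u=c\mathbf 1$ for some scalar $c$. This recurrence determines $u$ linearly from $(u_1,c)$. Hence, for every $t$, all eigenspaces of $C_t+W$ have dimension at most two.

By Lemma 4, the function
$$g(x)=\max\{\operatorname{tr}(WK):\ K\in\operatorname{conv}\mathcal O_{\mathbb R}(\lambda),\ \operatorname{diag}K=x\}$$
is finite and concave on $\mathcal S(\lambda)$. It has a supergradient $-t$ at $d$ [20, Theorem 23.4], so $g(x)+t\cdot x\le g(d)+t\cdot d$ for all $x\in\mathcal S(\lambda)$. A matrix $K$ attaining $g(d)$ therefore maximizes $\operatorname{tr}((C_t+W)K)$ over the whole convex hull. It is thus a convex combination of maximizers that lie in $\mathcal O_{\mathbb R}(\lambda)$.

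By Theorem 2, these maximizers preserve each eigenspace of $C_t+W$. On a one-dimensional eigenspace of index $j$, they all equal $\lambda_j$. On a two-dimensional one, of indices $j$ and $j+1$, they have the form $cI+rQ_\varphi$, where
$$c=\frac{\lambda_j+\lambda_{j+1}}2,\qquad r=\frac{\lambda_j-\lambda_{j+1}}2,\qquad Q_\varphi=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.$$
On such a plane, $K=cI+r\cos\psi\,Q_\varphi$ for some $\varphi$ and some $\psi\in[0,\pi/2]$. Its eigenvalues are $c\pm r\cos\psi$, which gives (6). It is also the average of the two matrices $cI+rQ_{\varphi\pm\psi}$. Making this choice on every plane defines $K'$ and $K''$. ∎

For a nonnegative spectrum, (6) shows that at most one extra dimension is used. The half gap cannot be reduced: by (1), three real samples equidistant from their centroid have $\nu_1=\nu_2$.

#### 3.2.2 An exact converse for paired distances

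The next lemma shows that adding a large enough permutohedron fills the holes of $\mathcal D_{\mathbb R}$.

**Lemma 10.** *If $o_1\ge e_1\ge o_2\ge\dots\ge e_{m-1}\ge o_m$, then*
$$\Pi(o)+\mathcal S(e)=\Pi(o)+\mathcal D_{\mathbb R}(e).$$

*Proof.* The right-hand side is compact and contained in the left-hand side. It suffices to show that it contains each $w$ in the relative interior of the left-hand side.

*Step 1: choosing a decomposition.* Write $w=y+x$, with $y\in\Pi(o)$ and $x\in\mathcal S(e)$ chosen to minimize $\|y-x\|^2$. The relative interiors of $\mathcal S(e)$ and $w-\Pi(o)$ meet, so the normal cone of their intersection is the sum of their normal cones [20, Corollaries 6.6.2 and 23.8.1]. Optimality then gives
$$y-x=t-v,$$
where $x$ maximizes the inner product with $t$ over $\mathcal S(e)$, and $y$ maximizes the inner product with $v$ over $\Pi(o)$.

Both sets are invariant under permutations. Hence $t_i>t_l$ implies $x_i\ge x_l$, and $v_i<v_l$ implies $y_i\le y_l$. If both strict inequalities held for the same pair, we would have $(y-x)_i\le(y-x)_l$ and $(t-v)_i>(t-v)_l$, which is impossible. We may therefore reorder the coordinates so that $t$ and $v$ are both non-increasing. Blocks will always mean blocks of $t$.

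*Step 2: passing to real matrices.* By Theorem 6, $x$ is the diagonal of a matrix of the form (3), with spectrum $e$. Apply Theorem 9 to the diagonal of each $K_G$, keeping $K_0$. This gives $x=\frac12(x'+x'')$, where $x',x''\in\mathcal D_{\mathbb R}(e)$ are also maximizers for $t$.

The three vectors $x,x',x''$ have the same sum on each block $G$. Each restricts to $G$ as a constant vector plus an element of $\mathcal S(e_G)$. It remains to prove that
$$w-x'=x''+t-v\in\Pi(o).\tag{7}$$

*Step 3: partial sums inside a block.* For $z\in\mathbb R^m$, put $\sigma_k(z)=\sum_{j\le k}(o_j-z_j)$. For a block $G=\{a,\dots,b\}$ and $a\le k<b$, put
$$\rho=\frac{k-a+1}{|G|},\qquad\Delta_k(z)=\sum_{i=a}^kz_i-\rho\sum_{i=a}^bz_i.$$
The linear form $\Delta_k$ vanishes on vectors that are constant on $G$, and
$$\sigma_k(z)=(1-\rho)\sigma_{a-1}(z)+\rho\,\sigma_b(z)+\Delta_k(o)-\Delta_k(z).\tag{8}$$
Suppose that $z$ restricts to $G$ as a constant vector plus an element of $\mathcal S(e_G)$. Then (4) and the interlacing hypothesis give
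$$\Delta_k(z)\le(1-\rho)\sum_{j=a}^ke_j-\rho\sum_{j=k}^{b-1}e_j\le(1-\rho)\sum_{j=a}^ko_j-\rho\sum_{j=k+1}^bo_j=\Delta_k(o).\tag{9}$$

*Step 4: $v$ is constant on each block.* Since $y\in\Pi(o)$, all $\sigma_k(y)$ are nonnegative, and $\sigma_0(y)=\sigma_m(y)=0$. Maximality of $y$ and summation by parts give
$$0\ge v\cdot(o-y)=\sum_{k<m}(v_k-v_{k+1})\,\sigma_k(y).$$
Thus $\sigma_k(y)=0$ whenever $v_k>v_{k+1}$. If such a jump occurred inside a block, then $\Delta_k(v)>0$. By (9), we would get $\Delta_k(y)=\Delta_k(x)-\Delta_k(v)<\Delta_k(o)$. Then (8) would give $\sigma_k(y)>0$, a contradiction.

*Step 5: conclusion.* Sort $x''$ in non-increasing order within each block. The result $x^\downarrow$ is non-increasing across blocks too, because $x''$ is a maximizer for $t$. By Step 4, the vector $z=x^\downarrow+t-v$ is a permutation of $x''+t-v$.

This vector has the same block sums as $y$, so $\sigma_k(z)=\sigma_k(y)\ge0$ at the ends of the blocks. By (8) and (9), $\sigma_k(z)\ge0$ for every $k$.

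Now let $\{a,\dots,b\}$ be a maximal interval on which $v$ is constant. It is a union of blocks, $z$ is non-increasing on it, and $\sigma_{a-1}(z)=\sigma_b(z)=0$ by Step 4. Hence $(z_a,\dots,z_b)\in\Pi(o_a,\dots,o_b)$. Joining these intervals gives $z\in\Pi(o)$, which proves (7). ∎

**Theorem 11.** *Suppose that every value in $d$ occurs an even number of times. Then $d\in\mathcal D_{\mathbb R}(\lambda)$ if and only if $d\in\mathcal S(\lambda)$.*

*Proof.* Only sufficiency remains. Write $n=2m$ and, after a permutation, $d=(\delta,\delta)$. Split the spectrum as
$$o=(\lambda_1,\lambda_3,\dots,\lambda_{2m-1}),\qquad e=(\lambda_2,\lambda_4,\dots,\lambda_{2m-2}).$$
For $t=(s,s)$ we have $p_t'=2p_sp_s'$. Its roots alternate between the sorted entries $s_j^\downarrow$ and the numbers $\theta_j(s)$. So (2) gives
$$2\,s\cdot\delta\le\sum_jo_js_j^\downarrow+\sum_je_j\theta_j(s)\qquad\text{for all }s\in\mathbb R^m.$$
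The right-hand side is the support function of $\Pi(o)+\mathcal S(e)$, so this set contains $2\delta$.

By Lemma 10 and Theorem 1, $2\delta=\operatorname{diag}O+\operatorname{diag}E$, where $O$ is real symmetric with spectrum $o$ and $E\in\mathcal O_{\mathbb R}(e)$. Put
$$K=\frac12\begin{pmatrix}E+O&E-O\\E-O&E+O\end{pmatrix}.\tag{10}$$
This matrix maps $(u,u)$ to $(Eu,Eu)$ and $(u,-u)$ to $(Ou,-Ou)$. Hence $K\in\mathcal O_{\mathbb R}(\lambda)$, and its diagonal is $d$. ∎

Even one unpaired entry can destroy the conclusion. For odd $n\ge3$ and $\lambda=(n,0,\dots,0)$, the vector $d=\mathbf 1$ is realized by the $n$-th roots of unity, but by no real data.

## 4 Beyond conventional centering

Other preprocessing steps confine the range of the Gram matrix to other subspaces. We now examine when the complex theorem survives.

### 4.1 Weighted means, group means and trends

Let $L\subseteq\mathbb C^n$ be any subspace, of dimension $m$, and let $C_t$ be the compression of $\operatorname{Diag}(t)$ to $L$. Let $\mathcal D(L,\lambda)$ be the set of diagonals of Hermitian matrices with range in $L$ and spectrum $\lambda\in\mathbb R^m$ on $L$.

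Call $L$ a *Horn subspace* if $\mathcal D(L,\lambda)$ is convex for every $\lambda$. By Theorem 2, this is equivalent to
$$\mathcal D(L,\lambda)=\Big\{d:\ t\cdot d\le\sum_j\lambda_j\,\lambda_j(C_t)\ \text{ for all }t\in\mathbb R^n\Big\}.\tag{11}$$

**Lemma 12.** *A subspace is a Horn subspace in each of the following cases.*

- *(a) It has a basis $b_j=(c_iz_i^{\,j-1})_{i=1}^n$, $1\le j\le m$, with $c_i\in\mathbb C$ and $|z_i|=1$.*
- *(b) It has a real basis in which $b_j$ and $b_k$ have disjoint supports whenever $|j-k|\ge2$.*
- *(c) It is a limit of Horn subspaces of the same dimension.*

*Proof.* Let $B=[b_1\ \cdots\ b_m]$. In case (a), put $J=\operatorname{Diag}(1,\dots,m)$. In case (b), let $J$ have $\imath$ on the superdiagonal, $-\imath$ on the subdiagonal, and zeros elsewhere. Define a Hermitian operator $W$ on $L$ by $B^*WB=J$. For real $\eta$,
$$B^*(C_t+W-\eta I)B=B^*\operatorname{Diag}(t-\eta\mathbf 1)B+J.$$

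In case (a), the first term on the right is Toeplitz, so the sum has nullity at most one by Lemma 5. In case (b), that term is real and tridiagonal. The sum then has no zero on its superdiagonal, so a null vector is determined by its first entry. In both cases, $C_t+W$ has simple spectrum for every $t$.

Let $d$ satisfy the inequalities in (11). Define $K(t)$ and $\Phi$ as in Section 3.1, with $W$ in place of $N$. As there, $\Phi$ is smooth and bounded below, with gradient $\operatorname{diag}K(t)-d$. A minimizer $t_\varepsilon$ of $\Phi(t)+\varepsilon\|t\|^2$ satisfies $\varepsilon\|t_\varepsilon\|^2\le\Phi(0)-\inf\Phi$. Therefore $\nabla\Phi(t_\varepsilon)=-2\varepsilon t_\varepsilon\to0$ as $\varepsilon\to0$. Compactness gives $d\in\mathcal D(L,\lambda)$.

For (c), choose convergent orthonormal bases of the subspaces. The corresponding sets of diagonals converge in the Hausdorff metric, and a compact limit of convex sets is convex. ∎

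**Theorem 13.** *The characterization (11) holds for the following subspaces.*

1. *Polynomial detrending: $L=\{u:\sum_iu_i\tau_i^k=0\text{ for }0\le k<r\}$, with distinct real $\tau_1,\dots,\tau_n$ and any $r<n$.*
2. *Group-mean centering: $L$ consists of the vectors that sum to zero on each part of a partition of the samples.*
3. *Every subspace defined by at most two real linear equations.*

*It fails for some subspace defined by three real equations.*

*Proof.* For the first case, put $m=n-r$ and $w_i=\prod_{l\ne i}(\tau_i-\tau_l)^{-1}$. Lagrange interpolation gives $\sum_iw_if(\tau_i)=0$ whenever $\deg f\le n-2$. By a dimension count, $L$ consists of the vectors $(w_iq(\tau_i))_i$ with $\deg q<m$. The polynomials $(\tau-\imath)^{j-1}(\tau+\imath)^{m-j}$, for $1\le j\le m$, then give a basis of type (a), with
$$c_i=w_i(\tau_i+\imath)^{m-1},\qquad z_i=\frac{\tau_i-\imath}{\tau_i+\imath}.$$

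For the second case, take the differences of consecutive coordinate vectors in each group, listed group by group. This basis is of type (b).

For the third case, let the equations be $\sum_i\alpha_iu_i=\sum_i\beta_iu_i=0$, with $\alpha,\beta$ real and independent. By (c), we may assume that all $\alpha_i$ are nonzero and that the ratios $\tau_i=\beta_i/\alpha_i$ are distinct. Then $L$ is the image under $\operatorname{Diag}(\alpha)^{-1}$ of the subspace in the first case, with $r=2$. Diagonal scaling preserves type (a). One equation is treated in the same way with $r=1$, and no equation is the case $r=0$.

Finally, take $n=6$, $\lambda=(1,0,0)$ and
$$L=\{(u_1,\ u_2,\ u_3,\ u_1+u_2,\ u_1+u_3,\ u_2+u_3)\}.$$
The real symmetric matrices with range in $L$ form a space of dimension six. Their diagonals determine their leading $3\times3$ blocks, and hence the matrices. Those of trace one are affine combinations of rank-one projections, so $\mathcal D(L,\lambda)$ spans an affine space of dimension five. But this set is a smooth image of the complex projective plane, which has real dimension four. It has empty interior in its affine span, and therefore is not convex. ∎

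Centering at a weighted mean $X\omega$, as in [1, Section 4.1], corresponds to $L=\omega^\perp$. Put $p_i=\omega_i^2/\|\omega\|^2$. Cramer's rule, in an orthonormal basis containing $\omega/\|\omega\|$, gives
$$\det(xI-C_t)=\sum_ip_i\prod_{l\ne i}(x-t_l).\tag{12}$$
The criterion is thus (2), with the roots $\theta_1^p(t)\ge\dots\ge\theta_{n-1}^p(t)$ of (12) in place of the critical points.

### 4.2 Diagonals of normal matrices

Suppose that all eigenvalues of a normal matrix but one lie on a line. An affine map of the complex plane takes this line to the real axis, and the following statement applies.

**Corollary 14.** *Let $\lambda_1\ge\dots\ge\lambda_{n-1}$ be real and let $\zeta\notin\mathbb R$. Given $z\in\mathbb C^n$, put*
$$p=\frac{\operatorname{Im}z}{\operatorname{Im}\zeta},\qquad d=\operatorname{Re}z-(\operatorname{Re}\zeta)\,p.$$
*Then $z$ is the diagonal of a normal matrix with eigenvalues $\lambda_1,\dots,\lambda_{n-1},\zeta$ if and only if $p$ is a probability vector and*
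$$t\cdot d\le\sum_j\lambda_j\theta_j^p(t)\qquad\text{for all }t\in\mathbb R^n.$$

*Proof.* These normal matrices are the matrices $K+\zeta uu^*$, where $\|u\|=1$, $Ku=0$, and $K$ is Hermitian with spectrum $\lambda$ on $u^\perp$. The diagonal equals $z$ exactly when $|u_i|^2=p_i$ and $\operatorname{diag}K=d$. Conjugating by a diagonal unitary matrix, we may take $u_i=\sqrt{p_i}$. The claim follows from Theorem 13 and (12). ∎

## 5 Worked examples

The following examples can be checked by hand.

*Partial sums do not suffice.* Take $\lambda=(12,3)$ and $d=(8,5,2)$. The traces agree, and all the inequalities (4) hold, since $8=12-4$ and $13=15-2$. For $t=(1,0,-1)$, the critical points are $\pm1/\sqrt3$. Criterion (2) would require $6\le9/\sqrt3$, which is false. No such data exist over either field.

*Paired distances.* Take $\lambda=(6,4,2)$ and $d=(4,2,4,2)$. With $O=\operatorname{Diag}(6,2)$ and $E=\left(\begin{smallmatrix}2&-2\\-2&2\end{smallmatrix}\right)$, formula (10) gives
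$$K=\begin{pmatrix}4&-1&-2&-1\\-1&2&-1&0\\-2&-1&4&-1\\-1&0&-1&2\end{pmatrix}.$$
This centered Gram matrix attains (4) for $k=2$.

*A classical non-diagonal.* For the eigenvalues $1,0,\imath$, consider the vector of midpoints $z=\frac12(1,\imath,1+\imath)$. Here $p=(0,\frac12,\frac12)$ and $d=(\frac12,0,\frac12)$. For $t=(0,-1,1)$, both roots of (12) vanish, whereas $t\cdot d=\frac12$. Corollary 14 thus recovers the familiar fact that $z$ is not a diagonal, although it is an average of permutations of the spectrum.

## 6 Final remarks

Schur–Horn can be written as $t\cdot d\le\sum_j\lambda_jt_j^\downarrow$ for all $t$, which pairs the eigenvalues with the roots of $p_t$. Centering replaces these roots by those of $p_t'$. The resulting criterion is exact for complex data. For real data it is exact up to half a spectral gap, and exact outright for paired distances.

We have not described $\mathcal D_{\mathbb R}(\lambda)$ in general. By Section 2.3, no polynomial-time exact test exists unless P = NP, though other tractable cases may exist. Two further questions remain: to classify the Horn subspaces, and to find the analogue of Corollary 7 in which the norms of the non-centered samples are prescribed.
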